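\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf Random Matrix Statistics in Lattice QCD$_3$\\ with a Four-Fermion Interaction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm
\centerline{\bf Abstract}
\medskip

We study three dimensional $SU(N_c)$ lattice gauge theory with an even number of naive quark flavors and a gauge invariant four-fermion interaction. The interaction has arbitrary nonzero strength and belongs to an explicit, exponentially decaying family. Its auxiliary field is included in the Dirac operator. For every $N_c\ge2$, every gauge coupling and almost every member of the family, we prove that a nonzero condensate $\Sigma$ forces all microscopic correlation functions of the Dirac eigenvalues to converge to those of the Verbaarschot--Zahed random matrix model with the same $\Sigma$. The limit is that of infinite volume at fixed $N_c$ and fixed lattice spacing. The finite volume partition function and the sum rules are obtained as well. The condensate is shown to be nonzero when the strength and the range of the interaction are large enough.

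\vskip 1cm

A quark condensate signals an accumulation of Dirac eigenvalues at the origin \cite{BC}. In a box of volume $V$ their spacing is then of order $1/V$, and one may ask for their joint law on this microscopic scale. For three dimensional QCD an answer was proposed by Verbaarschot and Zahed \cite{VZ}: if flavor symmetry is spontaneously broken, the law is that of a Gaussian Hermitian matrix weighted by $N_f$ determinants. They computed the spectral density, the partition function and the sum rules of this matrix model. That a gauge theory obeys these formulas was left as a conjecture.

The matrix model is by now well understood. Its microscopic limit is independent of the invariant potential \cite{ADMN,KV}, also with masses \cite{DN} and with an odd number of flavors \cite{Ch}. The partition function has been computed for Wigner matrices \cite{Sh1}, and a Chern--Simons term has been incorporated \cite{KKV}. The spectral correlations have also been derived from the effective theory of the Goldstone modes, when that theory is assumed \cite{Sz,ADDV}. For operators with spatial structure, bulk universality is known for band matrices without determinants whose width grows with the system \cite{XYYY,DYYY}. On the field theory side, reflection positivity gives long range order in strongly coupled gauge theories \cite{SS} and in four-fermion models \cite{GK,FG}, but these works do not determine eigenvalue statistics. We know of no earlier derivation of the microscopic law of \cite{VZ} from a gauge theory with a fixed number of colors in the infinite volume limit.

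In this letter we give such a derivation for even $N_f$, for lattice QCD$_3$ supplemented by a generic four-fermion term. The argument has no small parameter and applies wherever the condensate is nonzero. An infrared bound shows that adding a small mean field Gaussian matrix to the Dirac operator has the same effect as adding a small short range one. The short range perturbation only changes the normalization of the functional integral. The microscopic spectrum is therefore stationary under Dyson's Brownian motion, and we show that this determines it. The comparison of two variance profiles through the equidistribution of eigenvectors follows \cite{XYYY}. The idea of converting changes that preserve an ensemble into Gaussian noise appears, for random regular graphs, in \cite{OA}. A characterization of microscopic laws by loop equations is given in \cite{BH}.

\medskip

Consider the lattice $\Lambda=(\mathbb Z/L\mathbb Z)^3$ with $L\ge4$ even and $V=L^3$. The links carry matrices $U_j(x)\in SU(N_c)$. There are $N_f=2r$ flavors of two-component quarks with antiperiodic boundary conditions. With Pauli matrices $\gamma_j$, the naive Dirac operator is
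\[
(Dq)(x)=\frac12\sum_{j=1}^3\gamma_j\left[U_j(x)q(x+e_j)-U_j(x-e_j)^\dagger q(x-e_j)\right].
\]
It is an anti-Hermitian matrix of size $N=nV$, where $n=2N_c$, and $\|D\|\le3$. For $\beta\ge0$ and a mass matrix $M$ we take the action
\begin{equation}\label{action}
-\beta\sum_{P}\Re\Tr U_P+\bar q(D+M)q
-\frac12\sum_{x,y}S(x-y)\sum_{\alpha,\alpha'=1}^{N_f}(\bar q_\alpha q_{\alpha'})(x)\,(\bar q_{\alpha'}q_\alpha)(y).
\end{equation}
The first sum runs over plaquettes, and the bilinears are color and spin singlets. The last term respects gauge invariance, parity and $U(N_f)$. Four-fermion terms have been added to lattice QCD before, for numerical purposes \cite{KLS}. Here the term removes the accidental symmetries of the naive operator. Its kernel is $S=A^{-1}$, where
\begin{equation}\label{kernel}
A=\frac1g\Big[2-\kappa\Delta-\sum_{k\ge1}\frac{2^{-k}\tau_k}{a_k-\Delta}\Big],\qquad a_k=1+\frac1k .
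\end{equation}
Here $g>0$ sets the strength, $\kappa>0$ the range and $\tau\in(0,1)^{\mathbb N}$ the shape. The symbol of $-\Delta$ is $\varepsilon(p)=2\sum_j(1-\cos p_j)\in[0,12]$, so the symbol of $A$ satisfies $1\le gA(p)\le2+12\kappa$. Uniformly in $L$,
\begin{equation}\label{decay}
c\,e^{-C|x|}\le S(x)\le C\,e^{-c|x|}.
\end{equation}
The upper bound holds because $1/A(p)$ is analytic. For the lower bound, expand in the $\tau_k$ to see that $S\ge g(2-\kappa\Delta)^{-1}$ entry by entry.

Let $W$ be an $N\times N$ Hermitian matrix with centered Gaussian entries and covariance $\E W_{ab}W_{cd}=\delta_{ad}\delta_{bc}S(x_a-x_b)$, where $x_a$ is the site of the index $a$. Averaging $\exp(-i\bar qWq)$ produces the four-fermion term. The Dirac operator of the theory is thus $iH=D+iW$, and the partition function is
\[
Z(M)=\E\det(iH\otimes1+1\otimes M).
\]
Here $\E$ is the average over $W$ and over the normalized Wilson measure. With $I={\rm diag}({\bf 1}_r,-{\bf 1}_r)$ we have $Z(mI)=\E\det(H^2+m^2)^r$. The free energy and the order parameter are
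\begin{equation}\label{Sigma}
f(m)=\lim_{L\to\infty}\frac1N\log Z(mI),\qquad
\Sigma=\lim_{m\downarrow0}\frac{f(m)-f(0)}{N_f\,m}.
\end{equation}
We call $\tau$ \emph{regular} if $f(0)$ has a partial derivative with respect to every $\tau_k$ at this point. This excludes first order transitions in these couplings.

The model of \cite{VZ} is obtained by replacing $H$ with a Hermitian matrix $T$ of even size $N$, distributed according to
\begin{equation}\label{rmt}
\exp\big(-\tfrac12N\Sigma^2\Tr T^2\big)\,dT.
\end{equation}
In either model let $x_1,\dots,x_N$ denote the eigenvalues multiplied by $N$. Let $\langle\cdot\rangle_\mu$ be the normalized average that includes the determinant with $M=\mu/N$. Finally put
\[
\mathcal Z_\Sigma(\mu)=\int_{U(N_f)}d\Omega\,\exp\big(\Sigma\Tr\mu\,\Omega I\Omega^\dagger\big),
\]
where $d\Omega$ is the normalized Haar measure.

\medskip
\noindent{\bf Theorem.} {\it Fix $r\ge1$, $N_c\ge2$, $\beta\ge0$ and $g,\kappa>0$. The limits (\ref{Sigma}) exist, and almost every $\tau$, for the product Lebesgue measure, is regular. For regular $\tau$ the following holds as $L\to\infty$ through even values.

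(i) Locally uniformly in the complex matrix $\mu$,
\begin{equation}\label{Zlim}
Z(\mu/N)/Z(0)\longrightarrow\mathcal Z_\Sigma(\mu).
\end{equation}

(ii) Suppose that $\Sigma>0$ and $\mathcal Z_\Sigma(\mu)\ne0$. For every $k\ge1$ and every continuous $\varphi$ of compact support,
\begin{equation}\label{corr}
\Big\langle\sum_{i_1,\dots,i_k\ {\rm distinct}}\varphi(x_{i_1},\dots,x_{i_k})\Big\rangle_\mu
\end{equation}
converges to the same limit as in the matrix model (\ref{rmt}). If $\Sigma=0$, it converges to zero.

(iii) There is a constant $C_r$, depending only on $r$, such that $\Sigma>0$ whenever $g\ge C_r$ and $\kappa\ge C_r$.}
\medskip

Part (i) says that the only possible pattern of symmetry breaking by this condensate is $U(2r)\to U(r)\times U(r)$. Comparing the terms of second order in $\mu$ gives the sum rules of \cite{VZ} for the gauge theory,
\[
\Big\langle\sum_k\frac1{x_k^2}\Big\rangle_0\to\frac{N_f\Sigma^2}{N_f^2-1},\qquad
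\Big\langle\sum_{k\ne l}\frac1{x_kx_l}\Big\rangle_0\to-\frac{\Sigma^2}{N_f+1}.
\]
By part (ii) and the solution of the matrix model \cite{NS,VZ}, for $\Sigma>0$ the massless microscopic density converges weakly to
\[
\rho_S(x)=\frac{\Sigma^2|x|}4\Big[J_{r-\frac12}^2-J_{r+\frac12}J_{r-\frac32}+J_{r+\frac12}^2-J_{r+\frac32}J_{r-\frac12}\Big](\Sigma|x|).
\]

\medskip

The proof begins with an exact bosonization. Let $Q_x$, $x\in\Lambda$, be Hermitian $N_f\times N_f$ matrices. Write $(Q,Q')=\sum_x\Tr Q_xQ'_x$, and let $P_S$ be the Gaussian measure proportional to $e^{-(Q,AQ)/2}dQ$. The four-fermion term is also produced by the $P_S$-average of $\exp(-\bar qQq)$. Hence, for any complex site dependent mass matrix $J$,
\begin{equation}\label{dual}
Z(J)=\int P_S(dQ)\,\mathcal W(Q+J),\qquad \mathcal W(Q)=\E\det(D+Q).
\end{equation}
Conjugation by $\gamma_1^{x_1}\gamma_2^{x_2}\gamma_3^{x_3}$ turns $D$ into two copies of the staggered operator $d$, in which $\gamma_j$ is replaced by $(-1)^{x_1+\dots+x_{j-1}}$. Conjugation by $(-1)^{x_1+x_2+x_3}$ maps $d+Q$ to its adjoint, so $\det(d+Q)$ is real. Therefore $\det(D+Q)=\det(d+Q)^2\ge0$.

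We write $\langle\cdot\rangle$, without a subscript, for the probability measure $\mathcal WP_S/Z(0)$, and set
\[
\hat Q(p)=\frac1V\sum_xe^{-ipx}Q_x,\qquad v^2=\frac{(Q,Q)}V=\sum_p\|\hat Q(p)\|_2^2,\qquad \Phi=\frac{A(0)}n\hat Q(0).
\]
Since $\mathcal W$ is a polynomial, we may shift $Q$ in (\ref{dual}). This gives
\begin{equation}\label{source}
\frac{Z(J)}{Z(0)}=\big\langle e^{(AJ,Q)-(J,AJ)/2}\big\rangle,\qquad
\frac{Z(M)}{Z(0)}=e^{-VA(0)\Tr M^2/2}\big\langle e^{N\Tr M\Phi}\big\rangle .
\end{equation}

We need two elementary bounds,
\begin{equation}\label{crude}
\mathcal W(Q)\le(3+v)^{NN_f},\qquad Z(0)\ge e^{-b_rV}g^{NN_f/2},
\end{equation}
where $b_r>0$ depends only on $r$. The first is the inequality of arithmetic and geometric means for the squared singular values. For the second, consider the event that $\|Q_x-2\sqrt g\|\le\sqrt g$ at all sites. On this event the Hermitian part of $D+Q$ is at least $\sqrt g$, and so are its singular values. Shifting the event to the origin changes its $P_S$-probability by at most a factor $e^{4N_fV}$, because $gA(0)\le2$. Since $S\le g$ as an operator, Anderson's inequality \cite{An} bounds the probability of the centered event below by its probability for independent $Q_x$ of variance $g$. This proves (\ref{crude}).

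It follows that $\langle e^{Vv^2/8g}\rangle\le e^{CV}$. Consequently, for a constant $v_0$ and all $\lambda\ge0$,
\begin{equation}\label{tails}
\langle1_{v>v_0}\rangle\le e^{-V},\qquad
\langle e^{\lambda v}\rangle\le2e^{C\lambda+C\lambda^2/V},\qquad
\limsup_{L\to\infty}\langle e^{\lambda v^2}\rangle<\infty .
\end{equation}

The limits (\ref{Sigma}) are obtained in the usual way. For $m>0$ the function $\log\det(H^2+m^2)$ is $1/m$-Lipschitz in the trace norm. Deleting a hopping term or a plaquette therefore changes $\log Z(mI)$ by $O(1)$. Raising the variance of one entry of $W$ by $\epsilon$ amounts to adding an independent Gaussian variable, and changes it by $O(\sqrt\epsilon+\epsilon)$. Cut $\Lambda$ into decoupled cubes of side $b$ and a remainder of $O(bL^2)$ sites. By (\ref{decay}) and the pointwise convergence of $S$, all limit points of $N^{-1}\log Z(mI)$ lie within $C(m)/b$ of the free energy of one cube. Thus $f(m)$ exists. By (\ref{source}) and (\ref{tails}), $0\le N^{-1}\log[Z(mI)/Z(0)]\le Cm+C/N$ for $m\le1$, so $f(0)$ exists too. The limit $\Sigma$ exists because, by (\ref{source}), $f$ is convex up to a multiple of $m^2$.

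\medskip

Next we prove the infrared bound
\begin{equation}\label{IR}
\big\langle\|\hat Q(p)\|_2^2\big\rangle\le\frac{N_f^2\,g}{\kappa V\varepsilon(p)},\qquad p\ne0 .
\end{equation}
We use Gaussian domination \cite{FSS,FILS} in the following form. Let $\varrho(Q)\ge0$ have Gaussian decay. Suppose that for every reflection $\vartheta$ of the torus in planes bisecting links, $\varrho$ is a positive semidefinite kernel in the field $Q$ on one half and the reflected field $Q'$ from the other half. Then in the probability measure proportional to $\varrho(Q)e^{-b(Q,-\Delta Q)/2}$, the mean of $e^{b(Q,-\Delta h)}$ is at most $e^{b(h,-\Delta h)/2}$ for all Hermitian fields $h$. With $b=\kappa/g$, expansion to second order in $h$ gives (\ref{IR}). We have to check the kernel condition for $\mathcal W$, which is a version of the positivity of \cite{OS}, and for the terms of (\ref{kernel}) containing $\tau_k$.

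After a translation and a reordering of the $\gamma_j$ in the definition of $d$, we may assume that $\vartheta$ sends $x_1$ to $1-x_1$ and that $\Lambda_+=\{1\le x_1\le L/2\}$. We put the antiperiodic sign of this direction on the links from $x_1=L/2$ to $L/2+1$. Let $\Pi$ be the projection on the two boundary layers of $\Lambda_+$. By gauge invariance, all links between the two halves can be set equal to one. Let $U'$ be the reflected gauge field of the other half, and let $R=d[U]+Q$ and $R'=d[U']+Q'$, both restricted to $\Lambda_+$. The reflection reverses the direction of the hoppings along $e_1$ and the staggered sign of the others. Hence
\[
\det(d+Q)=\det\begin{pmatrix}R&-\Pi/2\\ \Pi/2&R'^\dagger\end{pmatrix}
=\det R\;\overline{\det R'}\;\sum_{k\ge0}\Tr\big[(\wedge^k\tilde R')^\dagger\wedge^k\tilde R\big],
\]
where $\tilde R=\frac12\Pi R^{-1}\Pi$, and singular $R$ are handled by continuity. This is a positive semidefinite kernel in $(U,Q)$ and $(U',Q')$, and so is its square. A plaquette cut by the planes contributes $\exp(\beta\Re\Tr U_lU_l'^\dagger)$, which is also such a kernel. Integration over $U$ and $U'$ proves the condition for $\mathcal W$.

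For $x,y\in\Lambda_+$, decomposition into even and odd functions gives
\[
(a_k-\Delta)^{-1}(x,\vartheta y)=\tfrac12\big[(a_k-\Delta_+)^{-1}-(a_k-\Delta_++2\Pi)^{-1}\big](x,y),
\]
where $\Delta_+$ is the Neumann Laplacian of $\Lambda_+$. This matrix is positive semidefinite and enters $-(Q,AQ)/2$ with a positive coefficient. The proof of (\ref{IR}) is complete.

From now on $\tau$ is regular. To see that this holds almost surely, note that
\[
\frac1N\log\int dQ\,\mathcal W(Q)e^{-(Q,AQ)/2}
\]
is convex in each $\tau_k$, and that its limit differs from $f(0)$ by a smooth function of $\tau_k$. A convex function is differentiable outside a countable set, and Fubini's theorem applies.

Regularity makes the length of $\Phi$ deterministic. The argument is the classical one from the differentiability of the pressure \cite{Is}. Put
\[
\mathcal Q[\phi]=\sum_p\phi(\varepsilon(p))\|\hat Q(p)\|_2^2 .
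\]
A change of $\tau_k$ tilts the measure by the exponential of a multiple of $V\mathcal Q[1/(a_k+\varepsilon)]$. By Chernoff's bound, $\mathcal Q[1/(a_k+\varepsilon)]$ converges to a constant, and any fixed deviation has probability at most $e^{-cV}$ for large $V$. The functions $1/(a_k+\varepsilon)$ span a dense subspace of $C[0,12]$. Indeed, the Stieltjes transform of a measure annihilating them vanishes at the points $-a_k$, which accumulate at $-1$. Since $|\mathcal Q[\phi]|\le v^2\sup|\phi|$, (\ref{tails}) extends the exponential concentration to all continuous $\phi$.

We apply this to $\chi=(1+\Delta/12)^\ell$. This is a probability kernel of range $\ell$ with symbol $\hat\chi=(1-\varepsilon/12)^\ell$. Set
\[
Y=\sum_{p\ne0}\hat\chi(p)\big(\|\hat Q(p)\|_2^2+V^{-1}\big)\le1+v^2 .
\]
Let $o_\ell(1)$ denote a quantity whose $\limsup$ in modulus as $L\to\infty$ tends to zero as $\ell\to\infty$. In three dimensions $1/\varepsilon(p)$ is integrable. So (\ref{IR}) gives $\langle Y\rangle=o_\ell(1)$, and then (\ref{tails}) gives
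\begin{equation}\label{Ysmall}
\big\langle(Y+Y^2)e^{\lambda v^2}\big\rangle=o_\ell(1)\qquad\text{for every }\lambda .
\end{equation}
The limits of $\mathcal Q[(1-\varepsilon/12)^\ell]$ decrease with $\ell$, and
\[
0\le\mathcal Q[(1-\varepsilon/12)^\ell]-\|\hat Q(0)\|_2^2\le Y .
\]
Hence there is a number $\sigma\ge0$ such that, for every $\epsilon>0$ and large $V$,
\begin{equation}\label{conc}
\Tr\Phi^2\to N_f\sigma^2\ \text{ in probability},\qquad
\big\langle1_{\Tr\Phi^2>N_f(\sigma+\epsilon)^2}\big\rangle\le e^{-c(\epsilon)V}.
\end{equation}
At the end we shall find that $\sigma=\Sigma$.

This number is positive under the assumptions of (iii). Let $c_r=\frac12e^{-b_r-1}$ and $g\ge9/c_r^2$. By (\ref{crude}), the event $v\le c_r\sqrt g$ has probability at most $e^{b_rV}(2c_r)^{NN_f}\le e^{-V}$. Together with (\ref{IR}) this yields
\begin{equation}\label{LRO}
\liminf_{L\to\infty}\big\langle\|\hat Q(0)\|_2^2\big\rangle\ge g\Big(c_r^2-\frac{N_f^2}\kappa\int\frac{d^3p}{(2\pi)^3\varepsilon(p)}\Big),
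\end{equation}
which is positive when $\kappa$ exceeds a constant depending only on $r$.

\medskip

We now pass to the spectrum. For a Hermitian matrix $X$, which will be $NH$, define
\[
G(z)=(X-z)^{-1},\qquad \xi(z)=\frac{\det(X-z)}{|\det(X-i)|},\qquad s(z)=\Tr G(z)=-\frac{\xi'(z)}{\xi(z)},
\]
\[
w(X)=|\det(X-i)|^{2r},\qquad \E_*[\,\cdot\,]=\frac{\E[w\,\cdot\,]}{\E w}.
\]
In the spirit of \cite{CNN} we regard $\xi$ as a random entire function, with the topology of locally uniform convergence. We identify $\xi$ with $-\xi$. By a \emph{test function} we mean $F=\phi(s(i),s(z_1),\dots,s(z_k))$, with nonreal $z_j$ and with $\phi$ smooth and of compact support. Test functions determine the law of $\xi$.

The number $s(i)=\sum_j(x_j+i)/(1+x_j^2)$ controls $\xi$. Estimating each factor of the product, we find for $y\ge1$ and real $a$ that
\begin{equation}\label{elem}
\begin{gathered}
|\xi(z)|\le e^{C(1+|z|^2)|s(i)|},\qquad |\xi(iy)|\ge y^{\Im s(i)},\\
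|\xi(a+i)|\ge e^{-a\Re s(i)-C(a)\Im s(i)} .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{herg}
s(z)=\Re s(i)+\sum_j\frac{1+x_jz}{x_j-z}\,\frac1{1+x_j^2}.
\end{equation}
So $|s(z)|$ and $|\log|\xi(z)||$ are at most $C|s(i)|$ on compact subsets of $\mathbb C\setminus\mathbb R$. We shall use the following \emph{compactness property}. If the mean of $|\xi(z)|^{2r}$ is bounded along a sequence of laws for each $z$, then every exponential moment of $|s(i)|$ is bounded along it. This follows for $\Im s(i)$ from the second inequality in (\ref{elem}), and then for $\Re s(i)$ from the third and the Schwarz inequality. Such a sequence is tight. Products of values of $\xi$, and of $1/\xi$ and $s$ at nonreal points, are uniformly integrable along it.

Let $B_t$ be an independent Gaussian Hermitian matrix with covariance $t\,\delta_{ad}\delta_{bc}$. Only two properties of the gauge theory will enter the identification of the limit. The first is the growth bound
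\begin{equation}\label{A}
\E_*|\xi(z)|^{2r}\le Ce^{C|z|+C|z|^2/N},\qquad
\limsup_{N\to\infty}\E_*|\xi(z)|^{2r}\le e^{2r\sigma|\Im z|}.
\end{equation}
The second is stationarity: for each $t>0$, and for $F=1$ or any test function,
\begin{equation}\label{B}
\frac{\E\,(wF)(X+B_t)}{\E\,w(X)}-e^{r\sigma^2t}\,\E_*F\longrightarrow0 .
\end{equation}
It is essential that the same $\sigma$ occurs in both. To obtain (\ref{A}), take $NM=-i\Re z+I\Im z$ in (\ref{source}). Then use $Z(I/N)\ge Z(0)$, the inequality $|\Tr I\Phi|^2\le N_f\Tr\Phi^2$, and (\ref{tails}), (\ref{conc}).

To prove (\ref{B}), fix $t$. For $0\le\theta\le1$ let $\E^\theta$ be the average in which the variance profile $S$ of $W$ is replaced by $S+\delta_\theta$, where
\[
\delta_\theta(x)=\frac t{N^2}\big(1-\theta+\theta V\chi(x)\big).
\]
The value $\theta=0$ describes $X+B_t$, and $\theta=1$ describes a perturbation of range $\ell$. The symbol of $\delta_\theta$ is $t/(n^2V)$ at $p=0$ and $\theta t\hat\chi(p)/(n^2V)$ elsewhere. For any perturbation $\delta$ with symbol $\hat\delta=O(1/V)$, comparison of the two Gaussian densities gives
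\begin{equation}\label{RN}
\log\frac{dP_{S+\delta}}{dP_S}=\frac12\sum_p\hat\delta(p)A(p)\Big(VA(p)\|\hat Q(p)\|_2^2-N_f^2\Big)+O\Big(\frac{1+v^2}V\Big).
\end{equation}
For $\delta=\delta_\theta$ this is $\frac t2\Tr\Phi^2+O(Y)+O((1+v^2)/V)$, and it is bounded by $C(1+v^2)$. The formulas (\ref{dual}) and (\ref{source}) remain valid for $S+\delta$. Using (\ref{Ysmall}) and (\ref{conc}) we obtain
\begin{equation}\label{mass}
\E^\theta w/\E w=e^{r\sigma^2t}+o_\ell(1).
\end{equation}
For $\theta=0$ this is (\ref{B}) with $F=1$.

We first show that the short range perturbation changes nothing except the normalization. Let $\mathcal R(W)$ be the density of the law of $W$ for $S+\delta_1$ relative to its law for $S$. At fixed $\ell$, only $O(V)$ real Gaussian coordinates are affected. By the lower bound in (\ref{decay}), the variance of each is multiplied by a factor $1+\alpha$ with $\alpha=O(1/V)$. The square $\mathcal R^2$ equals $\prod(1-\alpha^2)^{-1/2}=1+O(1/V)$ times the density for the factors $(1+\alpha)/(1-\alpha)$. These factors define a profile $S+\delta'$, where $\delta'$ has range $\ell$ and $\delta'=2\delta_1+O(V^{-2})$. So (\ref{RN}) applies to $\delta'$ as well, and
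\[
\E_*\mathcal R=e^{r\sigma^2t}+o_\ell(1),\qquad \E_*\mathcal R^2=e^{2r\sigma^2t}+o_\ell(1).
\]
The variance of $\mathcal R$ is therefore $o_\ell(1)$. For bounded $F$ we conclude that
\begin{equation}\label{short}
\E^1[wF]/\E w=\E_*[\mathcal RF]=e^{r\sigma^2t}\,\E_*F+o_\ell(1).
\end{equation}

It remains to compare $\theta=1$ with $\theta=0$. Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac d{d\theta}\E^\theta[wF]=\frac t2\E^\theta[\mathcal L(wF)],\qquad
\mathcal L=\sum_{p\ne0}\hat\chi(p)\sum_{a,b}e^{ip(x_a-x_b)}\frac{\partial^2}{\partial X_{ab}\partial X_{ba}} .
\end{equation}
Let $e_p$ be multiplication by $e^{ipx}$. For nonreal $z,z'$ define
\begin{align*}
\mathcal C(z,z')&=\sum_{p\ne0}\hat\chi(p)\Tr\big(e_pG(z)e_{-p}G(z')\big),\\
\mathcal D(z,z')&=\sum_{p\ne0}\hat\chi(p)\Tr\big(e_pG(z)\big)\Tr\big(e_{-p}G(z')\big).
\end{align*}
Then $\mathcal L\log\det(X-z)=-\mathcal D(z,z)$. The cross term in the chain rule between $\log\det(X-z)$ and $\log\det(X-z')$ is $\mathcal C(z,z')$. Hence, for a test function $F$, the quotient $\mathcal L(wF)/w$ is a finite linear combination of values of $\mathcal C(z,z')$, $\mathcal D(z,z)$ and their derivatives. The coefficients are bounded, and they vanish unless $|s(i)|\le C$.

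To estimate these terms, write $[O]_z=\E^\theta[\,|\det(X-z)|^{2r}O\,]/\E w$. We claim that, uniformly in $\theta$ and locally uniformly in nonreal $z$,
\begin{equation}\label{three}
[\mathcal D(z,\bar z)]_z=o_\ell(1),\quad[\mathcal C(z,\bar z)]_z=o_\ell(1),\quad
\big[|\mathcal D(z,z)-\mathcal C(z,z)|^2\big]_z=o_\ell(1).
\end{equation}
Apply (\ref{source}) for the profile $S+\delta_\theta$ with $J=i(j-{\bf z})/N$, where ${\bf z}={\rm diag}(z,\bar z,\dots,z,\bar z)$. The determinant is then a constant times $\det(X-{\bf z}+j)$. With the flavor matrix units $E_{\alpha\alpha'}$, choose in turn
\begin{gather*}
j=u_1e_pE_{11}+u_2e_{-p}E_{22},\qquad j=u_1e_pE_{12}+u_2e_{-p}E_{21},\\
j=(u_1e_p+u_2e_{-p})E_{11}+(u_3e_{p'}+u_4e_{-p'})E_{22}.
\end{gather*}
Differentiate once in each $u_i$ at zero, and sum over the nonzero momenta with weights $\hat\chi$. On the fermionic side this gives, up to sign, the three quantities in (\ref{three}). On the bosonic side there is no cross term between $j$ and ${\bf z}$, since $j$ has mean zero. In the third case there is none between the two pairs of sources, since $E_{11}E_{22}=0$. Each pair of derivatives therefore produces a factor bounded by $C(\|\hat Q(p)\|_2^2+1/V)$. The remaining exponential and the density (\ref{RN}) are bounded by $Ce^{Cv^2}$. Thus (\ref{three}) follows from (\ref{Ysmall}) and $Z(I/N)\ge Z(0)$.

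By the Schwarz inequality $|\mathcal D(z,z)|\le\mathcal D(z,\bar z)$. So (\ref{three}) implies
\begin{equation}\label{diag}
\big[|\mathcal D(z,z)|+|\mathcal C(z,z)|\big]_z=o_\ell(1).
\end{equation}
For unequal arguments we use the eigenvectors $\psi_k$ of $X$:
\[
\mathcal C(z,z')=\sum_{k,l}\frac{m_{kl}}{(x_k-z)(x_l-z')},\qquad
m_{kl}=m_{lk}=\sum_{p\ne0}\hat\chi(p)|\psi_k^\dagger e_p\psi_l|^2\ge0 .
\]
The nonnegative quantity
\[
\mathcal C_0=\sum_{k,l}\frac{m_{kl}}{(1+x_k^2)(1+x_l^2)}=\frac14\big(2\mathcal C(i,-i)-\mathcal C(i,i)-\mathcal C(-i,-i)\big)
\]
satisfies $[\mathcal C_0]_i=o_\ell(1)$, by (\ref{three}) and (\ref{diag}). Since $|(x-z)^{-1}-(x-z')^{-1}|\le C/(1+x^2)$, we also have
\[
|\mathcal C(z,z)+\mathcal C(z',z')-2\mathcal C(z,z')|\le C\,\mathcal C_0 .
\]
On the set $|s(i)|\le C$ the weights $|\det(X-z)|^{2r}$ are comparable to $w$. It follows that
\[
\big[1_{|s(i)|\le C}\big(|\mathcal C(z,z')|+|\mathcal D(z,z)|\big)\big]_i=o_\ell(1),
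\]
locally uniformly in $z,z'$. Cauchy's formula gives the same for the derivatives. By (\ref{interp}), $(\E^1-\E^0)[wF]/\E w=o_\ell(1)$. With (\ref{short}) this proves (\ref{B}), whose left side does not depend on $\ell$.

\medskip

The rest of the argument makes no reference to the lattice.

\medskip
\noindent{\bf Proposition.} {\it Let $r\ge1$ and $\sigma>0$. If a sequence of random Hermitian matrices satisfies (\ref{A}) and (\ref{B}), then the law of $\xi$ under $\E_*$ converges to a law $\nu$ that depends only on $r$ and $\sigma$. For $\mu={\rm diag}(\mu_1,\dots,\mu_{2r})$,}
\begin{equation}\label{nuZ}
\nu\Big[\prod_{\alpha}\xi(i\mu_\alpha)\Big]=\frac{\mathcal Z_\sigma(\mu)}{\mathcal Z_\sigma(I)} .
\end{equation}

We prove this by letting $t\to\infty$ in (\ref{B}) and making a saddle point analysis at fixed $X$, as Johansson did for the correlation kernel \cite{Jo}. Constants are now independent of $t$ and $X$. Let $\E_B$ be the average over $B_t$, and put
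\[
\xi_t(z)=\frac{\det(X+B_t-z)}{|\det(X-i)|},\qquad \Theta_t(X)=\E_B|\xi_t(i)|^{2r},\qquad h_t(y)=\frac{e^{-y^2/2t}}{\sqrt{2\pi t}} .
\]
Let $\nu_{t,X}$ be the law of $\xi_t/|\xi_t(i)|$ when $B_t$ is weighted by $|\xi_t(i)|^{2r}/\Theta_t$.

Three exact formulas are needed. The first is the one-site case of (\ref{dual}) and (\ref{source}), with $iX$ in place of $D$. For ${\bf z}={\rm diag}(z_1,\dots,z_{2r})$ it reads
\begin{equation}\label{prod}
\begin{split}
\E_B\prod_{a=1}^{2r}\xi_t(z_a)=c\,e^{\Tr{\bf z}^2/2t}\int_{\mathbb R^{2r}}&dy\,\prod_{j<k}\frac{(y_j-y_k)^2}t\prod_j\xi(iy_j)h_t(y_j)\\
&\times\int d\Omega\,e^{-i\Tr({\bf z}\,\Omega y\Omega^\dagger)/t},
\end{split}
\end{equation}
where $y$ is the diagonal matrix of the eigenvalues of $Q$ and $c>0$ depends only on $r$.

The second concerns $K(z,u)=(z-u)^{-1}\E_B[\xi_t(z)/\xi_t(u)]$ for nonreal $u$:
\begin{equation}\label{ratio}
\begin{gathered}
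K(z,u)=\frac1{z-u}+\iint dy\,da\;h_t(y)h_t(a)\,\phi_\xi(z+iy,u+a),\\
\phi_\xi(z,u)=\frac{\xi(z)/\xi(u)-1}{z-u}.
\end{gathered}
\end{equation}
To see this, apply to $\phi_\xi$ either the matrix Laplacian $\sum_{a,b}\partial^2/\partial X_{ab}\partial X_{ba}$ or the operator $\partial_u^2-\partial_z^2$. Both give
\[
\frac{\xi(z)}{(z-u)\xi(u)}\Big[s'(z)+s'(u)-s(z)^2+s(u)^2-2\,\frac{s(z)-s(u)}{z-u}\Big].
\]
The function $\phi_\xi$ has no pole at $z=u$. At fixed $\Im u$, it and its derivatives grow polynomially in $X$, $z$ and $u$. Now run the matrix heat flow for time $\theta t$ and the Gaussian averages in (\ref{ratio}) for time $(1-\theta)t$. The result is independent of $\theta$, which proves (\ref{ratio}).

The third is the Giambelli identity of \cite[Theorem 2.3]{ASW}. It holds for every polynomial ensemble, in particular for the eigenvalues of $X+B_t$ (by continuity if $X$ is degenerate). For distinct arguments and nonreal $u_a$ it states that
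\[
\E_B\prod_{a=1}^m\frac{\xi_t(z_a)}{\xi_t(u_a)}=\frac{\det[K(z_a,u_b)]}{\det[(z_a-u_b)^{-1}]} .
\]
Take $m=2r+k$, expand the numerator along its last $2r$ columns, and apply the identity again to the $2r\times2r$ minors. Then multiply by $\prod_{b>k}u_b^N$ and send these $u_b$ to infinity along the imaginary axis. The Cauchy determinant formula gives
\begin{equation}\label{giam}
\E_B\frac{\prod_{a=1}^{2r+k}\xi_t(z_a)}{\prod_{b=1}^k\xi_t(u_b)}
=\sum_{|\mathcal J|=2r}c_{\mathcal J}(z,u)\,\E_B\Big[\prod_{a\in\mathcal J}\xi_t(z_a)\Big]\det[K(z_a,u_b)]_{a\notin\mathcal J,\ b\le k},
\end{equation}
with rational functions $c_{\mathcal J}$ that do not depend on $N$, $t$ or $X$.

The saddle point lies at $z_t=i\sigma t$. For $k=1,2,3$ let $\mathbb D_k$ be the disc with center $z_t$ and radius $k\sigma t/4$. Define
\[
\mathcal G_t=\big\{X:\ |s(z)-i\sigma|\le t^{-3/4}\ \text{ for all }z\in\mathbb D_1\big\}.
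\]
Consider any sequence $t\to\infty$ with deterministic matrices $X\in\mathcal G_t$ of arbitrary sizes. The function $\Psi(z)=e^{i\sigma(z-z_t)}\xi(z)/\xi(z_t)$ has logarithmic derivative $i\sigma-s$. We claim that
\begin{equation}\label{Psi}
|\log\Psi(z)|\le o(1)\Big(1+\frac{|z-z_t|^2}t\Big)
\end{equation}
uniformly in the convex region $\Im z\ge\max(\sigma t/4,|\Re z|/2)$. In $\mathbb D_1$ this follows from the definition of $\mathcal G_t$. The functions $\zeta\mapsto s(t\zeta)$ map the upper half plane into itself and converge to $i\sigma$ on a disc. By Vitali's theorem they converge locally uniformly. Formula (\ref{herg}), applied to $X/(bt)$, gives $|s(z)|\le C|s(ibt)|\,|z|/(bt)$ for $|z|\ge bt$ in our region. Since $b$ can be taken arbitrarily large, $|s(z)-i\sigma|\le o(1)|z|/t$ throughout the region. Integration along the segment from $z_t$ to $z$ proves (\ref{Psi}) outside $\mathbb D_1$.

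Put $\lambda_t=\xi(z_t)e^{-\sigma^2t/2}$. Completing the square gives
\begin{equation}\label{square}
\xi(iy)h_t(y)=\lambda_t\Psi(iy)h_t(y-\sigma t),\qquad
\frac{h_t(\omega)}{\xi(\omega)}=\frac{h_t(\omega-z_t)}{\lambda_t\Psi(\omega)} .
\end{equation}
For all real $y$, and on the contour $\omega=z_t+a+i|a|/2$ with $a$ real, we obtain
\begin{equation}\label{dom}
|\xi(iy)|h_t(y)\le\frac{C|\lambda_t|}{\sqrt t}e^{-(|y|-\sigma t)^2/5t},\qquad
\Big|\frac{h_t(\omega)}{\xi(\omega)}\Big|\le\frac C{|\lambda_t|\sqrt t}e^{-a^2/5t}.
\end{equation}
The second bound, and the first for $y\ge\sigma t/4$, follow from (\ref{Psi}). For $0\le y\le\sigma t/4$ use $|\xi(iy)|\le|\xi(i\sigma t/4)|=|\lambda_t|e^{-\sigma^2t/4+o(t)}$. Negative $y$ follow by complex conjugation.

In (\ref{prod}), consider the sector in which $r+d$ of the $y_j$ are positive, and substitute $y_j=\pm(\sigma t+\sqrt t\,y_j')$. Each of the $r^2-d^2$ pairs of opposite sign contributes a factor of order $t$. By (\ref{dom}), the sector is $O(t^{r^2-d^2}|\lambda_t|^{2r})$. Thus $d=0$ dominates, and this is what selects the pattern $U(r)\times U(r)$. Dominated convergence and (\ref{square}) give
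\begin{equation}\label{prodlim}
\E_B\prod_{a=1}^{2r}\xi_t(z_a)=c(r,\sigma)\,t^{r^2}|\lambda_t|^{2r}\big(\mathcal Z_\sigma(-i{\bf z})+o(1)\big),\qquad c(r,\sigma)>0 .
\end{equation}
The case ${\bf z}=iI$ is $\Theta_t$.

In (\ref{ratio}), let $\Im u>0$. Move $z+iy$ to the imaginary axis and $u+a$ to the contour of (\ref{dom}). No singularity is crossed, and the double integral becomes
\[
\int dy\int d\omega\;h_t(y+iz)\,h_t(\omega-u)\,\frac{\xi(iy)/\xi(\omega)-1}{iy-\omega}.
\]
The shifts by $z$ and $u$ multiply the bounds (\ref{dom}) by at most $Ce^{C(|y|+|a|)/t}$. Also $|iy-\omega|\ge c(|y-\sigma t|+|a|)$. The term containing $\xi$ is therefore $O(t^{-1/2})$, while the other term does not depend on $\xi$.

To evaluate that other term, apply the same steps to the function $\xi_0(z)=e^{-i\sigma z}$, which also satisfies (\ref{dom}). Since $\phi_{\xi_0}$ is an entire function of $z-u$, its Gaussian average in (\ref{ratio}) equals $\phi_{\xi_0}(z,u)$ by the mean value property. We conclude that
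\begin{equation}\label{Klim}
K(z,u)\longrightarrow\frac{e^{\mp i\sigma(z-u)}}{z-u}\qquad\text{for }\pm\Im u>0,
\end{equation}
where the lower sign follows by conjugation.

By (\ref{prodlim}) the compactness property applies to the laws $\nu_{t,X}$. By (\ref{giam}), (\ref{prodlim}) and (\ref{Klim}), all their limit points have the same averages of $\prod_{a\le2r+k}\xi(z_a)/\prod_{b\le k}\xi(u_b)$, and these depend only on $r$ and $\sigma$. This extends by continuity to coinciding arguments. Set $r$ of the $z_a$ equal to $i$ and $r$ equal to $-i$, and differentiate in the others at the points $u_b$. This gives all joint moments of $s$ at nonreal points. They determine the law, because $s$ has exponential moments. The sequence was arbitrary. So there is a single law $\nu$, satisfying (\ref{nuZ}), such that for every test function
\begin{equation}\label{relax}
\sup_{X\in\mathcal G_t}|\nu_{t,X}[F]-\nu[F]|\longrightarrow0\qquad(t\to\infty).
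\end{equation}

It remains to show that $\mathcal G_t$ carries almost all the weight in (\ref{B}); in particular it is not empty. Let $\mathcal M=\sup_{\mathbb D_2}|\xi(z)e^{i\sigma z}|$. By subharmonicity, $\mathcal M^{2r}$ is at most a constant times the average of $|\xi(z)e^{i\sigma z}|^{2r}$ over $\mathbb D_3$. Hence (\ref{A}) gives $\limsup_N\E_*\mathcal M^{2r}\le C$.

The function $\eta=\log\mathcal M-\log|\xi(z)e^{i\sigma z}|$ is nonnegative and harmonic in $\mathbb D_2$, and $|\nabla\eta|=|s-i\sigma|$. Harnack's inequality gives $\sup_{\mathbb D_1}|\nabla\eta|\le(C/t)\inf_{\mathbb D_1}\eta$. For $X\notin\mathcal G_t$ it follows that $\eta\ge ct^{1/4}$ on all of $\mathbb D_1$. In the norm of $L^{2r}(\E_*)$ we therefore have
\[
\limsup_{N\to\infty}\big\|1_{X\notin\mathcal G_t}\,\xi(iy)\big\|_{2r}\le
\begin{cases}Ce^{\sigma|y|-ct^{1/4}}&\text{if }\big||y|-\sigma t\big|\le\sigma t/4,\\ e^{\sigma|y|}&\text{otherwise.}\end{cases}
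\]
Insert (\ref{prod}) for $\Theta_t$ and apply H\"older's inequality to the $2r$ factors $\xi(iy_j)$. For $t\ge1$ this yields
\[
\E_*[1_{X\notin\mathcal G_t}\Theta_t]\le C\Big(\int dy\,(1+|y|)^{4r}e^{|y|/t}h_t(y)\,\big\|1_{X\notin\mathcal G_t}\,\xi(iy)\big\|_{2r}\Big)^{2r}.
\]
The first bound in (\ref{A}) allows us to take the $\limsup$ under the integral. Since $e^{\sigma|y|}h_t(y)=e^{\sigma^2t/2}h_t(|y|-\sigma t)$, we get
\begin{equation}\label{bad}
\limsup_{N\to\infty}\E_*[1_{X\notin\mathcal G_t}\Theta_t]\le Ct^Ce^{r\sigma^2t-ct^{1/4}} .
\end{equation}
The first term of (\ref{B}) is $\E_*[\Theta_t\,\nu_{t,X}[F]]$. Using (\ref{B}) for $F$ and for $1$, together with (\ref{bad}), we find
\[
\limsup_{N\to\infty}|\E_*F-\nu[F]|\le\sup_{X\in\mathcal G_t}|\nu_{t,X}[F]-\nu[F]|+Ct^Ce^{-ct^{1/4}} .
\]
By (\ref{relax}) the right side tends to zero as $t\to\infty$. The laws of $\xi$ are tight by (\ref{A}), so the Proposition is proved.

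\medskip

We can now complete the proof of the Theorem. If $\mu_\alpha$ are the eigenvalues of $\mu$, then
\begin{equation}\label{reweight}
\frac{Z(\mu/N)}{Z(0)}=\frac{\E_*\prod_\alpha\xi(i\mu_\alpha)}{\E_*\xi(0)^{2r}},\qquad
\langle O\rangle_\mu=\frac{\E_*[O\prod_\alpha\xi(i\mu_\alpha)]}{\E_*\prod_\alpha\xi(i\mu_\alpha)} .
\end{equation}
For $\sigma>0$, the Proposition and uniform integrability show that the first ratio tends to $\mathcal Z_\sigma(\mu)$. For $\sigma=0$ the same follows from (\ref{source}) and (\ref{conc}). By (\ref{tails}) and Vitali's theorem, the convergence is locally uniform. In view of (\ref{source}), $\Phi$ converges in law to $\sigma\Omega I\Omega^\dagger$ with Haar distributed $\Omega$.

To identify $\sigma$, use (\ref{source}) with $M=mI$. The event $\Tr I\Phi>N_f(\sigma-\epsilon)$ has probability bounded away from zero, so $\Sigma\ge\sigma-\epsilon$. By (\ref{conc}), (\ref{tails}) and the Schwarz inequality, the event $\Tr I\Phi>N_f(\sigma+\epsilon)$ contributes at most $2e^{CmV-c(\epsilon)V/2}$ to $\langle e^{Nm\Tr I\Phi}\rangle$. This is bounded for small $m$, so $\Sigma\le\sigma+\epsilon$. Hence $\sigma=\Sigma$. This proves (i), and by (\ref{LRO}) also (iii).

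For (ii), observe that the matrix model (\ref{rmt}) itself satisfies the hypotheses of the Proposition. It is the case $V=1$, $n=N$, $D=0$, $A=N\Sigma^2$ of (\ref{source}). There $\Phi$ has density proportional to $(\det\Phi)^Ne^{-N\Tr\Phi^2/2\Sigma^2}$. Laplace's method gives $\Tr\Phi^2\to N_f\Sigma^2$ and $\langle e^{N\Tr\Phi^2/4\Sigma^2}\rangle\le e^{CN}$, and (\ref{A}) follows as before. Moreover $X+B_t$ has the law of $bX$ with $b^2=1+t\Sigma^2/N$, and
\[
w(bX)=b^{2rN}|\xi(i/b)|^{2r}w(X),\qquad b^{2rN}\to e^{r\Sigma^2t}.
\]
With the compactness property this gives (\ref{B}). Both models thus have the same limit $\nu$.

By Hurwitz's theorem the sum in (\ref{corr}) is a continuous function of $\xi$. It is bounded by $C(\Im s(i))^k$. So (\ref{reweight}) and uniform integrability prove (ii) for $\Sigma>0$. If $\Sigma=0$, then $\E_*|\xi(2i)|^{2r}\to1$ by (i). By (\ref{elem}), $\Im s(i)\to0$ in probability, and (\ref{corr}) tends to zero. The Theorem is proved.

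\medskip

Let us comment on the hypotheses. Some modification of the naive action is necessary: without $W$ the spectrum is doubly degenerate and symmetric about zero, so it cannot have the correlations of (\ref{rmt}). Regularity of $\tau$ was used only to obtain (\ref{conc}). For odd $N_f$ the weight $\mathcal W$ is still nonnegative, but the determinant of $H$ has a fluctuating sign, which \cite{VZ} relates to the parity anomaly. Our estimates of the eigenvalues need a positive weight, and we make no claim in that case.

In summary, for the lattice gauge theory (\ref{action}) with even $N_f$ and a generic four-fermion term of the form (\ref{kernel}), a nonzero condensate implies the partition function, the sum rules and all the microscopic correlations proposed in \cite{VZ}. It remains open whether the gauge field sustains a condensate when $g$ is small, and whether the result survives the continuum limit.

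\end{document}
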